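\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\vphi}{\varphi}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\title{Soft Recovery With General Atomic Norms:\\ An Exact Criterion and the Linear Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

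\begin{document}
\maketitle

\begin{abstract}
Flinth's soft recovery theorem gives a sufficient condition for atomic norm minimization to select an atom close to a peak of the signal. We replace it by a necessary and sufficient condition, which also determines how much mass is recovered. We then show that, for Gaussian measurements and any dictionary in a finite-dimensional space, the error in the dual atomic norm decays like $1/m$ in the number $m$ of measurements. Consequently, a peak of relative size $c$ is softly recovered from a number of measurements linear in $1/c$. Flinth's certificates can require a quadratic number. We apply the result to block sparsity, component separation, low-rank matrices and superresolution, and we find the sharp threshold for $\ell_1$-minimization. For measurements that are only isotropic and incoherent, we show that the quadratic rate cannot be improved.
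\end{abstract}

\section{Introduction}

Compressed sensing studies underdetermined systems $Av=b$ whose solution of interest is structured. A flexible way to express structure is to fix a \emph{dictionary} $(\vphi_x)_{x\in I}$ of unit vectors, and to regard a signal $v_0$ as a superposition of these atoms. The associated decoder \cite{CRPW} is
\begin{align}
\min \norm{v}_\calA \quad\text{subject to } Av=Av_0, \tag{$\calP_\calA$}
\end{align}
where $\norm{v}_\calA$ is the least total weight of a decomposition of $v$ into atoms.

If the measurements are few, or if $v_0$ is not sparse, this program will not return $v_0$. It may still locate the prominent atoms of $v_0$. Flinth \cite{F} calls this \emph{soft recovery}, and his main theorem has the following form.
\begin{quote}
If the range of $A^*$ contains a soft certificate with parameters $(\sigma,t)$ for the atom $\vphi_{x_0}$, then each solution of $(\calP_\calA)$ uses an atom whose correlation with $\vphi_{x_0}$ is at least $t/\sigma$.
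\end{quote}
This condition is not necessary, and the conclusion allows the atom to have arbitrarily small weight. There is also a quantitative problem. For a peak of relative size $c$, the number $1/c$ plays the role of the sparsity, so one hopes for a number of measurements linear in $1/c$. The bound for random measurements in \cite[Section 4.2]{F} is quadratic, and a linear one is left open there. We address all three points.

\subsection{Main Results}

Theorem \ref{th:exact} holds in the full generality of \cite{F}, and allows noise. It expresses the least mass that a solution places on an open set as a supremum over certificates. This gives a necessary and sufficient condition for soft recovery, which contains the theorem of \cite{F}.

Our principal result, Theorem \ref{th:main}, shows that soft recovery takes place at the linear rate. Let $A$ consist of $m$ Gaussian measurements and let $\norm{v_0}_\calA\le1$. With probability at least $1-\delta$, the solution $v_*$ obeys
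\begin{align*}
\sup_{x\in I}\abs{\sprod{v_*-v_0,\vphi_x}}\le\frac{2W(5W+\sqrt d)}{m},\qquad W=w+\sqrt{2\log(5\sqrt m/\delta)}.
\end{align*}
Here $w$ is the Gaussian width of the dictionary. The parameter $d$, which we call the \emph{contact dimension}, roughly counts the degrees of freedom per atom. No sparsity, separation or incoherence is assumed. A consequence is that certificates no longer have to lie in $\ran A^*$: the atom $\vphi_{x_0}$ itself can serve as one.

For the four kinds of dictionaries treated in \cite{F}, the parameter $d$ affects only the constants. We also determine the limits of the result.
\begin{itemize}
\item For $\ell_1$-minimization in $\R^n$ with $m=n^{o(1)}$, an entry of size $c$ of $v_0=(c_i)$ is found at the sharp threshold $m=2\log n\sum_i\min(1,c_i^2/c^2)$. This is at most $2c^{-1}\log n$, with equality for flat sparse vectors. The certificates of \cite{F} can require $2c^{-2}\log n$ measurements (Theorem \ref{th:l1}).
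\item The term containing $d$ cannot be removed (Proposition \ref{prop:d}).
\item For the general isotropic and incoherent measurements of \cite[Proposition 4.1]{F}, the quadratic rate is optimal up to logarithms (Proposition \ref{prop:bounded}).
\end{itemize}
The linear rate is proved in finite dimensions and without noise. We do not obtain it beyond that setting.

\subsection{Related work}

The theorem of \cite{F} was extended to noisy data by Flinth and Hashemi \cite{FH}, and applied to antenna arrays in \cite{Bar}. Both papers keep the original certificate, and \cite{FH} again meets a quadratic rate. Bounds on the mass recovered near a spike are known when an exact nondegenerate certificate exists; see for instance \cite{PKP}.

For Gaussian measurements and general norms, the low $M^*$-estimate \cite{PT,Go} gives $\norm{v_*-v_0}_2\lesssim w/\sqrt m$. This yields soft recovery only at the quadratic rate. Recent work on minimum norm interpolation \cite{KZSS,WDY,KP} refines Euclidean or prediction error bounds. For the standard basis, the linear rate is attained by sketches with dedicated matrices and decoders \cite{CM}, and no matrix attains it for all signals at once \cite{Ga}. Our $\ell_1$-threshold extends the threshold $2s\log n$ for exact recovery of very sparse vectors \cite{DT}.

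Our proof uses the idea that a convex decoder with Gaussian measurements behaves like a denoiser. This idea comes from approximate message passing \cite{BM,LW} and from Gordon's auxiliary problem \cite{Go,TOH}. We derive the form we need, Lemma \ref{lem:compare}, from the conic kinematic formula, which was applied to random convex programs in \cite{ALMT,AB}. That lemma is only a tool, and we claim no novelty for it. The proof of Theorem \ref{th:exact} is an application of standard convex duality.

\subsection{Organization of the Paper}

Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} contains the two general theorems, and Section \ref{sec:appl} the applications. The more technical proofs are collected in Section \ref{sec:app}.

\section{Atomic Norms and Soft Certificates}\label{sec:setting}

\subsection{Atomic Norms}

Let $\calH$ be a Hilbert space over $\K\in\{\R,\C\}$ with norm $\norm{\cdot}_2$, and put $(u,v)=\operatorname{Re}\sprod{u,v}$. Let $I$ be a locally compact separable metric space. A \emph{dictionary} is a family of unit vectors $(\vphi_x)_{x\in I}$ such that $x\mapsto\sprod{\vphi_x,v}$ lies in $\mathcal C_0(I)$ for every $v$. For a finite $\K$-valued Radon measure $\mu$, and for $S\subseteq I$, we write
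\begin{align*}
D\mu=\int_I\vphi_x\,d\mu(x),\qquad \norm{v}_\calA=\inf_{D\mu=v}\norm{\mu}_{TV},\qquad \norm{\nu}^*_S=\sup_{x\in S}\abs{\sprod{\vphi_x,\nu}},
\end{align*}
with $\norm{\nu}^*_\emptyset=0$. The infimum is attained when it is finite \cite[Lemma 2.4]{F}, and its minimizers are the \emph{atomic decompositions} of $v$. The dual of the atomic norm is $\norm{\cdot}^*=\norm{\cdot}^*_I$.

A measurement operator is a continuous real-linear map $A:\calH\to\R^m$, and $A^*$ is its adjoint for $(\cdot,\cdot)$. Complex measurements are included by taking real and imaginary parts. We always assume $0<\norm{v_0}_\calA\le1$. The atomic decompositions of the solutions of $(\calP_\calA)$ are the solutions of
\begin{align}
\min\norm{\mu}_{TV}\quad\text{subject to } AD\mu=Av_0. \tag{$\calP_D$}
\end{align}
We denote the optimal value by $V$, so that $V\le1$.

One elementary estimate will be used repeatedly. If $U$ is a Borel set, $\norm{\nu}_U^*\le\alpha$ and $\norm{\nu}^*_{I\setminus U}\le\beta$, then splitting the integral gives
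\begin{align}
(D\mu,\nu)\le\beta\norm{\mu}_{TV}+(\alpha-\beta)\abs{\mu}(U). \label{eq:split}
\end{align}
The symbol $\lesssim$ hides absolute constants.

\subsection{Soft Certificates}

Let $x_0\in I_1\subseteq I$, where $I_1$ indexes a subdictionary, and let $\Pi$ be the orthogonal projection onto $\vphi_{x_0}^\perp$. For $\sigma>0$ and $t\in(0,1]$, a \emph{soft certificate} is a vector $\nu\in\ran A^*$ with
\begin{align}
(v_0,\nu)\ge1,\qquad \norm{\nu}^*_{I\setminus I_1}<1,\qquad \abs{\sprod{\vphi_{x_0},\nu}}\le\sigma,\qquad \norm{\Pi\nu}^*_{I_1}\le1-t. \label{eq:old}
\end{align}
By \cite[Theorem 3.2]{F}, every solution of $(\calP_D)$ then has a support point $x\in I_1$ with $\abs{\sprod{\vphi_x,\vphi_{x_0}}}\ge t/\sigma$.

When $I_1=I$, the conditions imply $1\le(v_0,\nu)\le\sigma\abs{\sprod{v_0,\vphi_{x_0}}}+1-t$. Thus, whatever $A$ is,
\begin{align}
t/\sigma\le\abs{\sprod{v_0,\vphi_{x_0}}}. \label{eq:ceiling}
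\end{align}

\section{Two Soft Recovery Theorems}\label{sec:main}

\subsection{An Exact Certificate Condition}

The first condition in \eqref{eq:old} compares $(v_0,\nu)$ with the norm of the ground truth. The correct comparison is with the optimal value $V$, which can be much smaller.

\begin{theo}\label{th:exact}
Let $U\subseteq I$ be open, $b\in\R^m$ and $R,\zeta\ge0$. Suppose that the set $\mathcal F=\{\mu:\norm{\mu}_{TV}\le R,\ \norm{AD\mu-b}_2\le\zeta\}$ is nonempty. Then
\begin{align}
\min_{\mu\in\mathcal F}\abs{\mu}(U)=\sup\big\{(b,p)-\zeta\norm{p}_2-R\beta\big\}, \label{eq:exact}
\end{align}
where the supremum is over all $p\in\R^m$ and $\beta\ge0$ with $\norm{A^*p}^*_{I\setminus U}\le\beta$ and $\norm{A^*p}^*_U\le1+\beta$.

In particular, the support of every solution of $(\calP_D)$ meets $U$ if and only if some $\nu\in\ran A^*$ satisfies
\begin{align}
(v_0,\nu)>V\norm{\nu}^*_{I\setminus U}. \label{eq:new}
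\end{align}
\end{theo}

\begin{proof}
Fix $\zeta$ and let $\Gamma(b,R)=\inf_{\mathcal F}\abs{\mu}(U)$ for $(b,R)\in\R^{m+1}$, with $\inf\emptyset=\infty$. This function is convex and proper. Bounded sets of measures are relatively sequentially compact in the weak-$*$ topology, and $AD$ is weak-$*$ continuous. Both $\norm{\mu}_{TV}$ and
\[
\abs{\mu}(U)=\sup\Big\{\Big|\int f\,d\mu\Big| : f\in\mathcal C_c(U),\ \abs f\le1\Big\}
\]
are weak-$*$ lower semicontinuous. Hence $\Gamma$ is lower semicontinuous, and the infimum is attained when finite.

The convex conjugate is
\[
\Gamma^*(p,-\beta)=\zeta\norm p_2+\sup_{\mu,\ R\ge\norm\mu_{TV}}\big[(D\mu,A^*p)-\beta R-\abs\mu(U)\big].
\]
If $(p,\beta)$ obeys the stated constraints, the supremum is zero by \eqref{eq:split}. Otherwise it is infinite: let $R\to\infty$ if $\beta<0$, and else take large multiples of a point mass at a point where a constraint fails. The Fenchel--Moreau identity $\Gamma=\Gamma^{**}$ is now \eqref{eq:exact}.

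For the last claim take $b=Av_0$, $\zeta=0$ and $R=V$, so that $\mathcal F$ is the solution set. The supremum is positive exactly when \eqref{eq:new} has a solution, because that condition is invariant under positive scaling.
\end{proof}

The solution set of the noisy program of \cite{FH}, which minimizes $\norm{AD\mu-b}_2$ subject to $\norm{\mu}_{TV}\le R$, is also of the form $\mathcal F$. The theorem of \cite{F} follows from the easy half of \eqref{eq:exact}, now with a bound on the mass.

\begin{cor}
Let $\nu$ be a soft certificate, $\norm{\nu}^*_{I\setminus I_1}<\beta<1$, and $\mu_*$ a solution of $(\calP_D)$. Then
\[
\abs{\mu_*}\Big\{x\in I_1:\abs{\sprod{\vphi_x,\nu}}>\beta\Big\}\ge\frac{1-\beta}{\sigma+1-t-\beta},
\]
and every $x$ in this set obeys $\abs{\sprod{\vphi_x,\vphi_{x_0}}}>(t-1+\beta)/\sigma$. Moreover, some $x\in I_1\cap\supp\mu_*$ obeys $\abs{\sprod{\vphi_x,\vphi_{x_0}}}\ge t/\sigma$.
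\end{cor}

\begin{proof}
On $I_1$ we have $\abs{\sprod{\vphi_x,\nu}}\le\sigma\abs{\sprod{\vphi_x,\vphi_{x_0}}}+1-t$, which gives the correlation bound. The open set $U=\{x:\abs{\sprod{\vphi_x,\nu}}>\beta\}$ lies in $I_1$. Since $(D\mu_*,\nu)=(v_0,\nu)\ge1$, the mass bound is \eqref{eq:split} with $\alpha=\sigma+1-t$. The sets $\{x\in\supp\mu_*:\abs{\sprod{\vphi_x,\nu}}\ge\beta\}$ are therefore nonempty. They are compact and nested, and a point in their intersection proves the last claim.
\end{proof}

\subsection{Gaussian Measurements}

From now on, $\calH$ has finite real dimension $n$ and is spanned by the dictionary. We call $A$ \emph{Gaussian} if $Av=((g_i,v))_{i=1}^m$ with independent standard Gaussian vectors $g_i$. We assume $1\le m<n$, since otherwise recovery is exact. For a standard Gaussian vector $g$, put $w=\E\norm g^*$.

Recall that $\partial\norm v_\calA=\{\nu:\norm\nu^*\le1,\ (v,\nu)=\norm v_\calA\}$. The following parameter measures how many signals have a subgradient close to a short vector.

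\begin{defi}
For $s>0$, let $\Sigma_s$ be the set of all $v\ne0$ for which there are $\nu\in\partial\norm v_\calA$ and $u\in\calH$ with $\norm u_2^2\le s$ and $\norm{\nu-u}^*\le\frac14$. The \emph{contact dimension} of the dictionary is
\[
d=\sup_{s>0}\frac{\dim\Sigma_s}{s},
\]
where $\dim$ is the Hausdorff dimension and $\dim\emptyset=0$.
\end{defi}

The sets $\Sigma_s\cup\{0\}$ are closed cones, increase with $s$, and exhaust $\calH$. If $v,\nu,u$ are as in the definition, every atomic decomposition of $v$ is supported on the \emph{contact set} $\{x:\abs{\sprod{\vphi_x,\nu}}=1\}$. On that set,
\begin{align}
\abs{\sprod{\vphi_x,u}}\ge\tfrac34. \label{eq:contact}
\end{align}
Thus $\Sigma_s$ is empty for $s<9/16$, and $0<d\le16n/9$. In the examples, \eqref{eq:contact} will give far smaller bounds.

We need two lemmas, whose proofs are in Sections \ref{sec:generic} and \ref{sec:compare}.

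\begin{lem}\label{lem:generic}
Let $A$ be Gaussian.
\begin{enumerate}[(i)]
\item Almost surely, $(\calP_\calA)$ has a unique solution $v_*$.
\item If $\Sigma$ is a fixed set with $\dim\Sigma<m$, then almost surely $v_*\notin\Sigma\setminus\{v_0\}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:compare}
Let $C_g=\{h:(g,h)\ge\sqrt m\norm h_2\}$. Almost surely, $\norm{\cdot}_\calA$ has a unique minimizer $\hat v$ on $v_0+C_g$. For every Borel set $E$,
\begin{align}
\Prb(v_*\in E)\le5\sqrt m\;\Prb(\hat v\in E). \label{eq:compare}
\end{align}
Almost surely, either $\hat v\in\{0,v_0\}$, or $h=\hat v-v_0$ satisfies
\begin{align}
h=\tau g-\lambda\nu,\qquad\norm h_2^2=m\tau^2,\qquad(g,h)=m\tau \label{eq:kkt}
\end{align}
for some $\tau,\lambda>0$ and $\nu\in\partial\norm{\hat v}_\calA$.
\end{lem}

In \eqref{eq:kkt}, the noise term $\tau g$ is always small in the dual norm. The difficulty lies in the shrinkage $\lambda$, for which the lemma gives no bound. We will show that a large shrinkage forces the solution into a set of dimension less than $m$, which a random affine subspace of codimension $m$ misses.

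\begin{theo}\label{th:main}
Let $A$ be Gaussian and $\delta\in(0,1)$. Put
\[
W=w+\sqrt{2\log(5\sqrt m/\delta)},\qquad \epsilon=\frac{2W(5W+\sqrt d)}{m}.
\]
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[(a)]
\item The solution of $(\calP_\calA)$ obeys
\begin{align}
\norm{v_*-v_0}^*\le\frac{5W+\sqrt d}{\sqrt m}\,\norm{v_*-v_0}_2\le\epsilon. \label{eq:dual}
\end{align}
\item For every solution $\mu_*$ of $(\calP_D)$, every Borel set $U$ and every $\nu\in\calH$ with $\norm\nu^*_U\le\alpha$ and $\norm\nu^*_{I\setminus U}\le\beta$,
\[
(\alpha-\beta)\abs{\mu_*}(U)\ge(v_0,\nu)-\beta-\epsilon\inf_{\nu'\in\ran A^*}\norm{\nu-\nu'}_\calA.
\]
\item For every solution $\mu_*$, every $x_0\in I$ and every $\rho\in[0,1)$,
\[
\abs{\mu_*}\big\{x:\abs{\sprod{\vphi_x,\vphi_{x_0}}}>\rho\big\}\ge\frac{\abs{\sprod{v_0,\vphi_{x_0}}}-\rho-\epsilon}{1-\rho}.
\]
\end{enumerate}
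\end{theo}

\begin{proof}
The set $Z=\{0\}\cup\bigcup_{s<m/d}\Sigma_s$ is a countable union of closed sets of dimension less than $m$. By Lemma \ref{lem:generic}, almost surely $v_*\notin Z\setminus\{v_0\}$. Let $E$ be the set of $v\notin Z\cup\{v_0\}$ for which \eqref{eq:dual} fails with $v$ in place of $v_*$. To prove (a), it suffices to show $\Prb(v_*\in E)\le\delta$.

The function $\norm\cdot^*$ is $1$-Lipschitz, so Gaussian concentration gives $\Prb(\norm g^*>W)\le\delta/(5\sqrt m)$. By \eqref{eq:compare}, it remains to show that $\norm g^*\le W$ almost surely implies $\hat v\notin E$.

So assume $\norm g^*\le W$ and $\hat v\notin Z\cup\{v_0\}$, and take $h,\tau,\lambda,\nu$ from \eqref{eq:kkt}. Since $0\in C_g$, we have $\norm{\hat v}_\calA\le1$ and $\norm h_\calA\le2$. Therefore
\begin{align}
\tau=(g,h)/m\le2W/m. \label{eq:tau}
\end{align}
Suppose that $\lambda\ge4\tau W$. Then $u=-h/\lambda$ satisfies
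\[
\norm{\nu-u}^*=\frac{\tau}{\lambda}\norm g^*\le\frac14,\qquad\norm u_2^2=\frac{m\tau^2}{\lambda^2}.
\]
Thus $\hat v\in\Sigma_s$ for $s=m\tau^2/\lambda^2$. As $\hat v\notin Z$, we must have $s\ge m/d$, that is, $\lambda\le\tau\sqrt d$. In all cases, then, $\lambda\le\tau\max(4W,\sqrt d)$, and
\[
\norm h^*\le\tau W+\lambda\le\tau(5W+\sqrt d).
\]
Together with $\tau=\norm h_2/\sqrt m$ and \eqref{eq:tau}, this shows $\hat v\notin E$ and proves (a).

For $\nu'\in\ran A^*$, part (a) gives
\[
(v_0-v_*,\nu)=(v_0-v_*,\nu-\nu')\le\epsilon\norm{\nu-\nu'}_\calA.
\]
Since $D\mu_*=v_*$ and $\norm{\mu_*}_{TV}\le1$, part (b) follows from \eqref{eq:split}. For (c), let $\nu$ be a unimodular multiple of $\vphi_{x_0}$ with $(v_0,\nu)=\abs{\sprod{v_0,\vphi_{x_0}}}$, and take $\alpha=1$, $\beta=\rho$ and $\nu'=0$.
\end{proof}

Some comments are in order.
\begin{itemize}
\item Put $a=\abs{\sprod{v_0,\vphi_{x_0}}}$. By \eqref{eq:ceiling}, no soft certificate with $I_1=I$ guarantees a correlation above $a$, even when $A$ is injective. Part (c) guarantees every correlation below $a-\epsilon$. Once $m\ge6W(5W+\sqrt d)/a$, both the correlation and the mass are at least $a/3$.
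\item A single event covers all peaks of $v_0$ and all certificates. The event does depend on $v_0$.
\item The first inequality in \eqref{eq:dual} turns any Euclidean error bound into a bound in the dual norm, with a gain of $(5W+\sqrt d)/\sqrt m$.
\end{itemize}

The width alone does not control soft recovery at the linear rate. The following is proved in Section \ref{sec:d}.

\begin{prop}\label{prop:d}
For each $m$ there are a dictionary with $w\le3$ and $d\le8m$, a signal with $\norm{v_0}_\calA=1$, and an atom with $\sprod{v_0,\vphi_{x_0}}\sim1/(4\sqrt m)$, such that the following holds. For Gaussian $A$, with probability tending to one as $m\to\infty$, every support point $x$ of every solution obeys $\abs{\sprod{\vphi_x,\vphi_{x_0}}}\le1/(2m)$.
\end{prop}

In this example $\norm{v_*-v_0}^*\gtrsim m^{-1/2}$, while $\epsilon=O(\sqrt{\log m/m})$ for fixed $\delta$. So the term $W\sqrt d/m$ is attained up to a factor $\sqrt{\log m}$.

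\section{Applications}\label{sec:appl}

To apply Theorem \ref{th:main}, we only have to estimate $w$ and $d$. Statements involving $\epsilon$ refer to Gaussian $A$ and hold with probability at least $1-\delta$.

\subsection{$\ell_{12}$- and $\ell_1$-minimization}

On $\R^{k,N}$, the atoms $\xi e_i^*$ with $\norm\xi_2=1$ generate the sum of the column norms. The dual norm is the largest column norm, so $w\le\sqrt k+\sqrt{2\log N}$. If $v\in\Sigma_s$, then by \eqref{eq:contact} each nonzero column of $v$ corresponds to a column of $u$ of norm at least $3/4$. There are at most $16s/9$ of these, so $d\le2k$. Hence
\[
\max_i\norm{(v_*-v_0)e_i}_2\le\epsilon\lesssim\frac{k+\log(N/\delta)}m.
\]
A column of norm $c$ is thus recovered to any fixed relative accuracy from $O((k+\log(N/\delta))/c)$ measurements.

For $k=1$ we can determine the threshold for each individual signal. Given $v_0=(c_i)\in\R^n$, put
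\[
S(\lambda)=\sum_{i=1}^n\min(1,c_i^2/\lambda^2).
\]

\begin{theo}\label{th:l1}
Let $n\to\infty$ and $m\to\infty$ with $m=n^{o(1)}$. Let the dictionary be the standard basis, let $A$ be Gaussian, and let $\norm{v_0}_1=1$ and $c=c_1>0$. The signal may depend on $n$.
\begin{enumerate}[(a)]
\item Suppose that $m/(2S(c)\log n)\to\gamma\in(0,\infty)$. With probability tending to one, the first entry of $v_*$ is positive if $\gamma>1$, and is zero if $\gamma<1$.
\item Suppose that $\limsup m\norm{v_0}_2^2/(2\log n)<1$. With probability tending to one, no soft certificate \eqref{eq:old} for the first entry exists, for any choice of $\sigma$, $t$ and $I_1$.
\end{enumerate}
\end{theo}

The proof is in Section \ref{sec:l1}. We always have $1\le S(c)\le1/c$, and $S(c)=1/c$ when all nonzero entries have the same size. So the order $W^2/c$ given by Theorem \ref{th:main} is optimal here.

Next let $c=n^{-o(1)}$, and spread the remaining mass evenly over the other entries. Then $S(c)\to1$ and $\norm{v_0}_2\sim c$. Soft recovery, and hence condition \eqref{eq:new}, sets in at $2\log n$ measurements. The certificates \eqref{eq:old} need at least $(2-o(1))c^{-2}\log n$. No construction of those certificates could therefore give the linear rate.

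\subsection{Component Separation}

Let the dictionary be the union of two orthonormal bases $\Psi,\Theta$ of $\K^N$, with coherence $\kappa=\max_{i,j}\abs{\sprod{\psi_i,\theta_j}}$. Then $w\lesssim\sqrt{\log(2N)}$. By Parseval's identity and \eqref{eq:contact}, the contact set has at most $32s/9$ elements, so $d\le8$.

\begin{cor}
Let $v_0=\Psi c^1+\Theta c^2$ with $\norm{c^1}_1+\norm{c^2}_1=1$. Every solution $(c^1_*,c^2_*)$ of $(\calP_D)$ obeys
\[
\max_{j=1,2}\norm{c^j_*-c^j}_\infty\le2\kappa+\epsilon,\qquad\epsilon\lesssim\frac{\log(2N/\delta)}m.
\]
\end{cor}

\begin{proof}
The number $\sprod{v_*-v_0,\psi_i}$ differs from $(c^1_*-c^1)_i$ by at most $\kappa\norm{c^2_*-c^2}_1\le2\kappa$. Apply \eqref{eq:dual}, and then exchange the bases.
\end{proof}

A coefficient of modulus $c\ge3\kappa$ is thus detected from $O(c^{-1}\log(2N/\delta))$ Gaussian measurements. In comparison, \cite[Proposition 4.1]{F} needs $c>4\kappa$ and on the order of $M^2\kappa^{-2}\log N$ measurements. That result concerns independent copies of any isotropic vector $X$ with $\norm X^*\le M$ almost surely. In that generality, its exponent turns out to be correct.

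\begin{prop}\label{prop:bounded}
Along a sequence $n\to\infty$, there are orthonormal bases $\Psi,\Theta$ of $\R^n$, an isotropic vector $X$ with $\norm X^*\lesssim\log^{3/2}n$, and a signal $v_0=\Psi c^1$ with $\norm{c^1}_1=1$, with the following properties. One coefficient $c=c^1_{i_0}$ satisfies $c^{-2}\asymp n/\log^3n$ and $\kappa=o(c)$. Yet for $m\sim c^{-2}$ independent copies of $X$, with probability tending to one, this coefficient vanishes in every solution of $(\calP_D)$.
\end{prop}

The construction is given in Section \ref{sec:bounded}. Since always $\kappa^{-2}\le n$, recovery fails here with $m\gtrsim\kappa^{-2}/\log^3n$.

\subsection{Nuclear Norm Minimization}

The normalized rank-one matrices in $\R^{k,N}$ generate the nuclear norm. Its dual is the spectral norm, and $w\le\sqrt k+\sqrt N$. If $v\in\Sigma_s$, the rank of $v$ is at most the number of singular values of $\nu$ equal to one. By Weyl's inequality, $u$ has at least that many singular values of size $3/4$ or more. So the rank is at most $16s/9$. The matrices of rank at most $r$ form a set of dimension at most $r(k+N)$, whence $d\le2(k+N)$. Therefore
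\[
\norm{v_*-v_0}_{2\to2}\le\epsilon\lesssim\frac{k+N+\log(1/\delta)}m,
\]
with no assumption on the rank of $v_0$.

In particular, every singular value is recovered up to $\epsilon$. Suppose that the singular value $\sigma_i$ has distance at least $\Delta\ge2\epsilon$ from zero and from the others. By Wedin's theorem \cite{We}, the angles between the $i$th singular vectors of $v_0$ and of $v_*$ have sine $O(\epsilon/\Delta)$. The corresponding atoms have correlation $1-O(\epsilon^2/\Delta^2)$. By \eqref{eq:ceiling}, the certificates of \cite[Section 4.3]{F} never guarantee more than $\sigma_i$.

\subsection{Superresolution}

Let $I=\R/\mathbb Z$, $N=2f+1\ge3$ and $\vphi_x=N^{-1/2}(e^{2\pi ikx})_{\abs k\le f}\in\C^N$. We observe a Gaussian sketch of the low frequencies $v_0=D\mu_0$ of a measure with $\norm{\mu_0}_{TV}\le1$. Contact points can now be arbitrarily close to each other, so Parseval's identity does not suffice to count them.

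\begin{lem}
This dictionary has $w\lesssim\sqrt{\log N}$ and $d\le864$.
\end{lem}

\begin{proof}
Each function $P(x)=\sprod{\vphi_x,\nu}$ is a trigonometric polynomial of degree at most $f$. Bernstein's inequality gives $\norm{P'}_\infty\le\pi N\norm P_\infty$. So $\norm P_\infty$ is at most twice the maximum of $\abs P$ on a uniform grid of $4N$ points, and the bound on $w$ follows.

If $16s\ge N$, then $\dim\Sigma_s\le2N\le32s$. Otherwise let $v\in\Sigma_s$, with $\nu$ and $u$ as in the definition. On the open set $B=\{\abs P>1/2\}$ we have $\abs{\sprod{\vphi_x,u}}>1/4$. Since $\int\abs{\sprod{\vphi_x,u}}^2dx\le s/N$, the measure of $B$ is at most $16s/N<1$.

Consider a component of $B$ that contains a contact point, and let $\ell$ be its length. Bernstein's inequality gives $\ell\ge1/(\pi N)$. The contact points are the real zeros of $T=1-\abs P^2$. This is a trigonometric polynomial of degree less than $N$ with $0\le T\le1$, so its entire extension obeys $\abs{T(z)}\le e^{2\pi N\abs{\operatorname{Im}z}}$. At an endpoint of the component, $T=3/4$. Jensen's formula on the disc of radius $e\ell$ about this endpoint bounds the number of zeros in the component by
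\[
2\pi eN\ell+\log(4/3)\le18N\ell.
\]
Summing over components gives at most $288s$ contact points. Each contributes one position and one complex amplitude to $v$, so $\dim\Sigma_s\le864s$.
\end{proof}

\begin{cor}
Let $U=\{x:\abs{x-x_0}<R/N\}$, and suppose that $\mu_0$ equals $c\,\delta_{x_0}$ on $U$. Then every solution of $(\calP_D)$ obeys
\[
\abs{\mu_*}(U)\ge\abs c-2R^{-2}-2\epsilon,\qquad\epsilon\lesssim\frac{\log(N/\delta)}m.
\]
\end{cor}

\begin{proof}
Let $F$ be the Fej\'er kernel of degree $f$, scaled so that $F(0)=1$. Then $0\le F(x)\le\min(1,(N\abs x)^{-2})$ for $\abs x\le1/2$, and $\int F=1/(f+1)$. The vector $\nu=N\int F(y-x_0)\vphi_y\,dy$ has $\sprod{\vphi_x,\nu}=F(x-x_0)$ and $\norm\nu_\calA\le2$. Also $\abs{\sprod{v_0,\nu}}\ge\abs c-R^{-2}$. Apply Theorem \ref{th:main}(b) to a unimodular multiple of $\nu$, with $\alpha=1$ and $\beta=R^{-2}$.
\end{proof}

Outside $U$, the measure $\mu_0$ may contain clusters or a continuous part.

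\begin{thebibliography}{99}\small
\bibitem{Am} D. Amelunxen. \emph{Geometric analysis of the condition of the convex feasibility problem}. PhD thesis, Universit\"at Paderborn, 2011.
\bibitem{AB} D. Amelunxen and P. B\"urgisser. Intrinsic volumes of symmetric cones and applications in convex programming. \emph{Math. Program.} 149, 2015.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{Bar} M. Barzegar, G. Caire, A. Flinth, S. Haghighatshoar, G. Kutyniok and G. Wunder. Estimation of angles of arrival through superresolution -- a soft recovery approach for general antenna geometries. arXiv:1711.03996.
\bibitem{BM} M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
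\bibitem{CM} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 2005.
\bibitem{DT} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem{F} A. Flinth. Soft recovery with general atomic norms. arXiv:1705.04179.
\bibitem{FH} A. Flinth and A. Hashemi. Thermal source localization through infinite-dimensional compressed sensing. arXiv:1710.02016.
\bibitem{Ga} S. Ganguly. Lower bounds on frequency estimation of data streams. \emph{Proc. CSR}, 2008.
\bibitem{Go} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem{KZSS} F. Koehler, L. Zhou, D. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
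\bibitem{KP} G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
\bibitem{LW} Y. Li and Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.
\bibitem{PT} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e. The geometry of off-the-grid compressed sensing. arXiv:1802.08464.
\bibitem{SW} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\bibitem{WDY} G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987.
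\bibitem{We} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 1972.
\end{thebibliography}

\section{Appendix}\label{sec:app}

Below, ``with high probability'' means with probability tending to one.

\subsection{Proof of Lemma \ref{lem:generic}}\label{sec:generic}

(i) Write $V(A)$ for the optimal value. If $A,A'$ have full rank and $z'$ is a solution for $A'$, then $z'-A^\dagger(A-A')(z'-v_0)$ is feasible for $A$. Since $\norm{z'-v_0}_\calA\le2$, the function $V$ is locally Lipschitz on the matrices of full rank. By Rademacher's theorem it is differentiable at almost every $A$.

Fix such an $A$ with $b=Av_0\ne0$, so that $V(A)>0$, and let $z$ be any solution. For $\xi\in\calH$ put $A_\xi v=Av+(\xi,v)b$. Then $A_\xi z=(1+(\xi,z))b$ and $A_\xi v_0=(1+(\xi,v_0))b$. Rescaling $z$ gives, for small $\xi$,
\[
V(A_\xi)\le V(A)\,\frac{1+(\xi,v_0)}{1+(\xi,z)},
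\]
with equality at $\xi=0$. So the gradient of the left side at zero is $V(A)(v_0-z)$. This determines $z$.

(ii) Fix $r,K>0$, and let $F=\{h\in\Sigma-v_0:\norm h_2\ge r\}$. Cover $F$ by balls with centers $h_j\in F$ and radii $r_j$, with $\sum_jr_j^m$ arbitrarily small. If $\norm A_{2\to2}\le K$ and $\ker A$ meets the $j$th ball, then $\norm{Ah_j}_2\le Kr_j$. This has probability at most $C_m(Kr_j/r)^m$. Hence the event that $\norm A_{2\to2}\le K$ and $\ker A$ meets $F$ is null. Let $r\to0$ and $K\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}\label{sec:compare}

We use the following facts about the intrinsic volumes $\mathsf v_0(K),\dots,\mathsf v_n(K)$ of a closed convex cone $K\subseteq\R^n$. They are nonnegative and sum to one, and $\mathsf v_k(K)=1$ for a subspace of dimension $k$. If $C$ is a closed convex cone that is not a subspace and $Q$ is a Haar orthogonal matrix, the kinematic formula (\cite[Section 6.5]{SW}; see also \cite{ALMT}) reads
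\[
\Prb(C\cap QK\ne\{0\})=2\sum_{i\text{ odd}}\ \sum_{j=i}^n\mathsf v_j(C)\,\mathsf v_{n+i-j}(K).
\]
Finally, a circular cone of half-angle $\alpha$ has \cite[Example 4.4.8]{Am}
\begin{align}
\mathsf v_{n-m}=\frac{\Gamma(\frac n2)\,\sin^{n-m-1}\alpha\,\cos^{m-1}\alpha}{2\,\Gamma(\frac{n-m+1}2)\,\Gamma(\frac{m+1}2)},\qquad1\le m<n. \label{eq:circ}
\end{align}

{\bf Step 1: Optimal values.} Let $L_k$ be a uniformly random subspace of dimension $k$, and put $\pi_k=\E\,\mathsf v_k(C_g)$. The law of $C_g$ is rotation invariant, and the kinematic formula is linear in the intrinsic volumes of $K$. Hence
\[
\Prb(C\cap C_g\ne\{0\})=\sum_k\pi_k\Prb(C\cap L_k\ne\{0\}).
\]
Let $f$ be finite, convex and coercive, and let $\min f\le r<f(0)$. The compact convex set $\{f\le r\}$ omits zero, so it generates a closed pointed cone $C$. A closed cone $K$ meets $C$ nontrivially exactly when $\min_Kf\le r$. Since $\min_Kf$ always lies in $[\min f,f(0)]$, integration over $r$ gives
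\begin{align}
\E\min_{C_g}f=\sum_k\pi_k\E\min_{L_k}f. \label{eq:values}
\end{align}

{\bf Step 2: Minimizers.} Take $f=\norm{v_0+\cdot}_\calA$, and let $M(K)$ be its set of minimizers on $K$. Let $\psi$ be finite and convex. For small $t>0$, the function $f+t\psi$ is coercive. Comparison with the point zero shows that its minimizers $h_t$ on $K$ are bounded uniformly in $K$ and $t$. Moreover,
\[
\psi(h_t)\le\frac{\min_K(f+t\psi)-\min_Kf}{t}\le\min_{M(K)}\psi.
\]
Limit points of $h_t$ as $t\to0$ lie in $M(K)$, so the quotient converges boundedly to the right side.

By Lemma \ref{lem:generic}(i), $M(L_k)$ is almost surely a single point $h^k$; for $k=0$ and $k=n$ this is obvious. Differentiating \eqref{eq:values} therefore gives
\[
\E\min_{M(C_g)}\psi=\sum_k\pi_k\E\,\psi(h^k).
\]
Add the identities for $\psi$ and $-\psi$, with $\psi$ a coordinate function. This shows that $M(C_g)$ is almost surely a single point $\hat v-v_0$. Now take $\psi=e^{(\xi,\cdot)}$. Compactly supported laws are determined by their Laplace transforms, so the law of $\hat v$ is the mixture of the laws of $v_0+h^k$ with weights $\pi_k$. As $v_0+h^{n-m}$ has the law of $v_*$,
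\[
\Prb(\hat v\in E)\ge\pi_{n-m}\Prb(v_*\in E).
\]

{\bf Step 3: The weight.} If $\norm g_2<\sqrt m$, then $C_g=\{0\}$. If $\norm g_2>\sqrt m$, then $C_g$ is circular with $\cos\alpha=\sqrt m/\norm g_2$. Integrating \eqref{eq:circ} against the density of $\norm g_2$ yields
\[
\pi_{n-m}=\frac{m^{(m-1)/2}\int_{\sqrt m}^\infty(r^2-m)^{(n-m-1)/2}re^{-r^2/2}\,dr}{2^{n/2}\,\Gamma(\frac{n-m+1}2)\,\Gamma(\frac{m+1}2)}=\frac{(m/2)^{(m-1)/2}e^{-m/2}}{2\,\Gamma(\frac{m+1}2)}.
\]
With $y=m/2$, log-convexity and Stirling's bound give $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)\le\sqrt{2\pi}\,y^ye^{-y+1/6}$. So $\pi_{n-m}\ge e^{-1/6}/(2\sqrt{\pi m})\ge1/(5\sqrt m)$, which proves \eqref{eq:compare}.

{\bf Step 4: Optimality conditions.} Suppose that $\hat v\notin\{0,v_0\}$. Then almost surely $\norm g_2>\sqrt m$, so $g$ satisfies the constraint defining $C_g$ strictly. The Karush--Kuhn--Tucker conditions give $\nu\in\partial\norm{\hat v}_\calA$ and $\beta\ge0$ with $\nu=\beta(g-\sqrt m\,h/\norm h_2)$. Since $\hat v\ne0$, we have $\nu\ne0$. Thus $\beta>0$ and the constraint is active. Setting $\tau=\norm h_2/\sqrt m$ and $\lambda=\tau/\beta$ gives \eqref{eq:kkt}. \qed

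\subsection{Proof of Proposition \ref{prop:d}}\label{sec:d}

Let $N=2m$ and $\omega=(1+1/N)^{-1/2}$. In $\R^2\oplus\R^N$, take the atoms $\vphi_{j,\xi}=\omega(e_j\oplus\xi/\sqrt N)$ with $j\in\{1,2\}$ and $\norm\xi_2=1$. The atomic norm of $\omega(z\oplus y)$ is $\max(\norm z_1,\sqrt N\norm y_2)$. We have $w\le\sqrt2+1$ and $d\le16(N+2)/9\le8m$.

Put $c=1/(4\sqrt m)$, $z_0=(1-c)e_1+ce_2$ and $v_0=\omega(z_0\oplus0)$. Let $\vphi_{x_0}$ be any atom with $j=2$. Then $\sprod{v_0,\vphi_{x_0}}=\omega^2c$. Atoms with $j=1$ have correlation at most $1/N$ with $\vphi_{x_0}$, so it suffices to show that only these are used.

Write $A=[A_1,B]$. Minimizing over $y$ leaves the objective $\max(\norm z_1,q(z_0-z))$, where
\[
q(r)^2=m\,r^TGr,\qquad G=2A_1^T(BB^T)^{-1}A_1.
\]
For a fixed unit vector $r$, the variable $r^TGr/2$ is distributed as a quotient $\chi^2_m/\chi^2_{m+1}$. Hence $G\to2\,\mathrm{id}$ in probability.

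With high probability there is thus a $t>0$ with $q(te_1+ce_2)=1-c-t$. It obeys $2m(t^2+c^2)\to1$, so $t/c\to\sqrt7$. The gradient $\ell$ of $q$ at $te_1+ce_2$ then satisfies $\ell_1>\abs{\ell_2}$. Put $z_*=(1-c-t)e_1$. Any $z\ne z_*$ with $\norm z_1\le\norm{z_*}_1$ has $(\ell,z)<(\ell,z_*)$. By convexity,
\[
q(z_0-z)>q(z_0-z_*)=\norm{z_*}_1.
\]
So $z_*$ is the unique minimizer, and its first entry equals the optimal value. All the mass of a solution must therefore lie on atoms with $j=1$. \qed

\subsection{Proof of Theorem \ref{th:l1}}\label{sec:l1}

Put $L=\sqrt{2\log n}$ and fix a small $\eta\in(0,1/4)$.

{\bf Step 1: Part (b).} We use a standard net estimate for Gaussian polytopes. With high probability,
\begin{align}
\max_{i>1}\abs{(A^*p)_i}\ge(1-2\eta)L\norm p_2\quad\text{for all }p\in\R^m. \label{eq:net}
\end{align}
Indeed, for a fixed unit vector $p$ and large $n$, the maximum is below $(1-\eta)L$ with probability at most $\exp(-n^\eta)$. The sphere has a $1/n$-net with at most $(3n)^m=\exp(n^{o(1)})$ points. With high probability all columns of $A$ have norm at most $\sqrt n$, and \eqref{eq:net} follows.

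A soft certificate $\nu=A^*p$ has $\abs{\nu_i}<1$ for $i>1$. With high probability, its existence would therefore imply
\[
1\le(Av_0,p)\le\frac{(1+\eta)\sqrt m\norm{v_0}_2}{(1-2\eta)L}.
\]
For small $\eta$ this contradicts the hypothesis of (b).

{\bf Step 2: Reductions for part (a).} If $v_*=v_0$, then $A^*p\in\partial\norm{v_0}_1$ for some $p$. Let $\xi$ be the sign vector of $v_0$ and $k=\norm\xi_2^2\ge S(c)$. As above, with high probability this implies
\[
k=(A\xi,p)\le\frac{(1+\eta)\sqrt{mk}}{(1-2\eta)L}.
\]
So $\Prb(v_*=v_0)\to0$ if $\gamma<1$. If $\gamma>1$, the event $v_*=v_0$ is consistent with the claim.

If $v_*\ne v_0$, then almost surely $v_*$ has exactly $m$ nonzero entries. It has at least $m$ by Lemma \ref{lem:generic}(ii). It has at most $m$ because the active columns of a unique $\ell_1$-minimizer are linearly independent. By \eqref{eq:compare}, it now suffices to prove the claim for $\hat v$, when $\hat v\ne v_0$ has exactly $m$ nonzero entries and $g$ lies outside an event of probability $o(m^{-1/2})$.

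Let $T_k$ index the $k$ largest entries of $v_0$ in modulus, and fix signs $s_i=\pm1$ with $s_ic_i\ge0$. We may assume the following.
\begin{itemize}
\item $\norm g_\infty\le(1+\eta)L$ and $\abs{g_1}\le\eta L$.
\item More than $m$ indices obey $s_ig_i>(1-\eta)L$.
\item For all $k$, $\norm{g_{T_k}}_2\le\eta^2L\sqrt k$ and $\abs{(g,(v_0)_{T_k^c})}\le2L\norm{(v_0)_{T_k^c}}_2$.
\end{itemize}
Each fails with probability at most a negative power of $n$, which is $o(m^{-1/2})$. For the second item, the count is binomial with mean at least $n^\eta$, and Chebyshev's inequality applies. The others are union bounds over Gaussian tails, using $\Prb(\norm{g_{T_k}}_2>(1+t)\sqrt k)\le e^{-kt^2/2}$.

{\bf Step 3: The shrinkage.} Put $y=v_0/\tau$ and $\theta=\lambda/\tau$. By \eqref{eq:kkt}, $\hat v/\tau=\soft_\theta(y+g)$, where $\soft_\theta$ is entrywise soft thresholding. The second item forces $\theta\ge(1-\eta)L$. On the $m$ active entries we have $\abs{h_i}/\tau\ge\theta-\norm g_\infty$, while $\norm{h/\tau}_2^2=m$. So $\theta\le(1+\eta)L+1$.

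Put $z=y-\soft_\theta(y)$, so that $\norm z_2=\theta\sqrt{S(\lambda)}$. Put also
\[
e=h/\tau+z=\soft_\theta(y+g)-\soft_\theta(y),\qquad Q=\max\big(\sqrt m,L\sqrt{S(\lambda)}\big).
\]
The set $T=\{i:\abs{y_i}>\eta\theta\}$ equals $T_k$ for some $k\le S(\lambda)/\eta^2$. Hence $\norm{e_T}_2\le\norm{g_T}_2\le\eta Q$.

Off $T$ we have $z_i=y_i$. If also $e_i\ne0$, then $g_i$ has the sign of $e_i$, and
\[
\abs{g_i}\ge(1-\eta)\theta\ge L/2,\qquad\abs{e_i}\le(1+\eta)L-(1-\eta)\theta\le3\eta L.
\]
So $e_i^2\le6\eta g_ie_i$ off $T$. Using $(g,h)=m\tau$, we get
\[
\sum_{i\notin T}g_ie_i=m-(g_T,h_T)/\tau+(g,y_{T^c})\le m+\eta Q\sqrt m+2L\norm z_2\le C_\gamma Q^2.
\]
The last step uses $\norm z_2\le2Q$ and $Q^2\ge m\ge\gamma L^2/2$.

Thus $\norm e_2=O_\gamma(\sqrt\eta)Q$. Since $\abs{\sqrt m-\norm z_2}\le\norm e_2$ and $\abs{\theta-L}\le2\eta L$, it follows that $\abs{\sqrt m-L\sqrt{S(\lambda)}}=O_\gamma(\sqrt\eta)Q$. For small $\eta$ this means
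\begin{align}
S(\lambda)/S(c)=\gamma+O_\gamma(\sqrt\eta)+o(1). \label{eq:S}
\end{align}

{\bf Step 4: The first entry.} We have $\hat v_1=\soft_\lambda(c+\tau g_1)$ and $\abs{\tau g_1}\le2\eta\lambda$. The function $S$ is nonincreasing, and $\lambda^2S(\lambda)$ is nondecreasing. Fix $\gamma'$ strictly between $1$ and $\gamma$, and take $\eta$ small.

If $\gamma>1$, then \eqref{eq:S} gives $S(\lambda)\ge\gamma'S(c)$. So $\lambda<c$ and $\lambda^2S(\lambda)\le c^2S(c)$. Hence $c\ge\sqrt{\gamma'}\lambda>(1+2\eta)\lambda$, and $\hat v_1>0$.

If $\gamma<1$, then $S(\lambda)\le\gamma'S(c)$. So $\lambda>c$ and $\lambda^2S(\lambda)\ge c^2S(c)$. Hence $c\le\sqrt{\gamma'}\lambda<(1-2\eta)\lambda$, and $\hat v_1=0$. \qed

\subsection{Proof of Proposition \ref{prop:bounded}}\label{sec:bounded}

{\bf Step 1: The measurements.} Let $m=4^k$, let $r$ be a power of two with $k^3\le r<2k^3$, and put $n=(r+1)m$. Let $H_0$ be the $k$th tensor power of the orthogonal $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-\mathrm{id}$, which fixes constant vectors. Let $H$ be the tensor product of $H_0$ with the normalized Sylvester--Hadamard matrix of order $r$. The entries of $H$ are $\pm(rm)^{-1/2}$, and $H$ maps $\xi=m^{-1/2}\mathbf 1\otimes e_1$ to the constant unit vector. Let $H'$ be the normalized Sylvester--Hadamard matrix of order $m$.

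Consider $\operatorname{diag}(H,H')$, and extend vectors on either block by zero. Let $\mathbf a$ and $\mathbf b$ be the constant unit vectors on the first and second block. Let $i_0$ index the column $\mathbf b$, and let $J$ index the other columns of $H'$. Multiply the matrix on the left by the plane rotation with $\mathbf a\mapsto(\mathbf a-\mathbf b)/\sqrt2$ and $\mathbf b\mapsto(\mathbf a+\mathbf b)/\sqrt2$. The resulting orthogonal matrix $O$ has columns
\[
O_{i_0}=\frac{\mathbf a+\mathbf b}{\sqrt2},\qquad O_j=H'_j\ \ (j\in J),\qquad O_j=H_j-\xi_j\mathbf a+\xi_j\frac{\mathbf a-\mathbf b}{\sqrt2}\ \ (\text{other }j).
\]
Let $X$ be $\sqrt n$ times a uniformly random row of $O$. It is isotropic, with entries $O(\sqrt r)$. Let $\Psi$ be the standard basis and $v_0=c(e_{i_0}-\xi)$, where $c=1/(1+\sqrt m)$. Then $\norm{v_0}_1=1$, and $Ov_0=\sqrt2c\,\mathbf b$ vanishes on the first block.

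{\bf Step 2: A dual vector.} Draw $m$ rows. With high probability at most $2m/r$ draws fall in the second block. Let $\Omega$ be the set of rows drawn there. If $p$ is supported on $\Omega$, then $(p,\mathbf b)^2\le2\norm p_2^2/r$, and so
\begin{align}
\sum_{j\in J}(p,O_j)^2\ge\tfrac12\norm p_2^2. \label{eq:frame}
\end{align}
In particular, the columns in $J$ span $\R^\Omega$, so there are feasible vectors supported on $J$. Let $z$ be one of least $\ell_1$-norm. Linear programming duality gives $p$, supported on $\Omega$, with $\abs{(p,O_j)}\le1$ for $j\in J$ and $(p,Ov_0)=\norm z_1$. By \eqref{eq:frame}, $\norm p_2^2\le2m$. Hence $\abs{(p,\mathbf b)}\le2\sqrt{m/r}$.

Let $q$ be $\sqrt{rm}$ times the average of the coordinate vectors $e_\ell$ over the draws $\ell$ in the first block. Then $(q,\mathbf a)=1$. Given the number of these draws, $(q,H_j)$ is an average of at least $m/2$ independent signs with mean $\xi_j$. By Hoeffding's inequality, with high probability $\abs{(q,H_j)-\xi_j}\lesssim\sqrt{\log n/m}$ for all $j$.

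Define $\nu=O^T(p-(p,\mathbf b)q)\in\ran A^*$. Then $\nu_{i_0}=0$, $\abs{\nu_j}\le1$ on $J$, and $(v_0,\nu)=\norm z_1$. For the other $j$,
\[
\abs{\nu_j}\le\abs{(p,\mathbf b)}\Big(\abs{(q,H_j)-\xi_j}+\sqrt2\,\xi_j\Big)\lesssim\sqrt{\frac{\log n}r}\to0.
\]
In particular, $\norm\nu_2^2\lesssim n\log n/r$.

{\bf Step 3: The second basis.} Draw $\Theta$ from the Haar measure, independently of the rows. For fixed $y$, we have $\Prb(\abs{(y,\theta_j)}>t\norm y_2)\le2e^{-nt^2/2}$. Apply this with $t=\sqrt{6\log n/n}$ to the standard basis, to the $n$ values of $X$, and to $\nu$. With high probability,
\[
\kappa\lesssim\sqrt{\frac{\log n}{n}}=o(c),\qquad\norm X^*\lesssim\sqrt r,\qquad\max_j\abs{(\nu,\theta_j)}\lesssim\frac{\log n}{\sqrt r}\to0.
\]
By Fubini's theorem, we may fix a basis $\Theta$ for which the first two bounds hold, and for which the third holds with high probability over the rows.

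On this event $\norm\nu^*\le1$ and $\nu_{i_0}=0$. By \eqref{eq:split}, every solution $\mu_*$ obeys
\[
V\le\norm z_1=(v_0,\nu)=(D\mu_*,\nu)\le V-\abs{\mu_*}(\{i_0\}).
\]
Hence its coefficient at $i_0$ is zero. \qed

\end{document}
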